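\documentclass{llncs}
\usepackage{amsmath}

\begin{document}

\title{A Short Proof of a Corrected Zhang--Marbach Theorem on Stable and
Efficient Information Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable and Efficient Communities: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Members of an information community divide their time between producing and
consuming content. For a community in which everyone follows a core of
celebrities, the main theorem of Zhang and Marbach lists the strategies that
maximize social welfare in four cases, and says whether they form a Nash
equilibrium. In this paper, we derive all of its welfare assertions from a
single inequality. Its equilibrium assertions are false as printed, and we
give a counterexample in each case. The same inequality, with one
differentiation, replaces them by necessary and sufficient conditions. The
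intended conclusion survives in large communities. Once the number of members
exceeds an explicit bound depending on the rates and rewards, a nonempty core
admits a welfare-maximizing equilibrium exactly when it has one member or its
size is at most the ratio of the consumption rate to the production rate.
\end{abstract}

\section{Introduction}

In many online communities, a handful of members write most of what the others
read. This pattern is known as the ``Law of the Few''~\cite{gladwell,galeotti}.
Zhang and Marbach~\cite{zm} proposed to explain it by two requirements. A
lasting community should be \emph{efficient}, meaning that the total reward of
its members is as large as possible. It should also be \emph{stable}, meaning
that no member gains by changing how she spends her time.

Their main result, Theorem~1 of~\cite{zm}, concerns a community whose members
all follow the same set of celebrities. It distinguishes four ranges of the
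parameters, and gives an optimal strategy profile and the maximum social
welfare in each. It then asserts that this profile is always a Nash
equilibrium in the first range, where the core is small, and never in the
other three. The argument uses three lemmas on the shape of an optimum,
followed by separate welfare and deviation calculations for the different
ranges.

In this paper, we replace that argument by one observation: total consumption
is bounded by a concave function of total supply, made of three linear pieces.
The peak of this function is the optimum, and the slopes on the two sides of
the peak determine whether the optimum is stable. The proof, given in
Appendix~\ref{app-main}, needs no auxiliary lemma and no cited result.

What we prove differs from the printed theorem in one respect. We obtain every
optimal profile and welfare formula exactly as stated in~\cite{zm}. The
assertions ``always'' and ``never'' cannot be proved, because each of the four
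has a counterexample. In their place we prove the exact equilibrium condition
for each profile (Theorem~\ref{thm-main}), and we recover the Law of the Few
for sufficiently large communities (Corollary~\ref{cor-few}). The method also
gives short proofs of the other two theorems of~\cite{zm}, one of which needs
a correction when all members follow themselves.

\section{Related Works}

Galeotti and Goyal~\cite{galeotti} obtained the Law of the Few from a game of
information acquisition and link formation. Zhang, Park and van der
Schaar~\cite{zps} showed that it can disappear when users value diverse
content. Marbach~\cite{marbach} studied how producers and consumers sort
themselves into communities, and Filippas and Horton~\cite{filippas} studied
users who trade attention for attention. Nearer to the present model, Rui and
Whinston~\cite{rui} let users divide their effort between consuming content
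and competing for attention, and they identify producers and consumers by the
sign of a decreasing marginal utility.

The tools in our equilibrium argument are standard. The concavity of a
proportional share $x/(x+b)$ is familiar from Tullock
contests~\cite{tullock}. Writing a marginal reward as a weighted mean of the
average and marginal products is the usual first-order calculation for a
common-property resource~\cite{dasgupta,cornes}. We derive both facts where
they are used.

The closest work is~\cite{zm} itself. The model, the optimal profiles and the
welfare formulas are due to its authors, as is the observation that welfare
is proportional to total consumption. We know of no other proof of their
theorem and of no earlier correction. Our contribution is to use one upper
bound for both the welfare and the equilibrium questions, and to obtain the
corrected conditions from it.

\section{Model}

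We recall the model of~\cite{zm}, in units that shorten the formulas.

\subsection{General Configuration}

There are $n$ members. Member $i$ spends a fraction $\alpha_i\in[0,1]$ of her
time on production. She then produces $\alpha_iN_p$ items and has the capacity
to consume $(1-\alpha_i)N_c$ items. She sees the items of the members she
follows, possibly including herself. She consumes all of them if her capacity
allows, and otherwise a uniformly random selection that fills her capacity.
Each act of consumption pays $r_c$ to the consumer and $r_p$ to the producer.
As in~\cite{zm}, amounts of content are real numbers and rewards are expected
values.

Throughout, $N_p,N_c,r_p>0$ and $r_c\ge0$. Put
\[
  q=\frac{N_c}{N_p},\qquad \rho=\frac{r_c}{r_p},\qquad w=N_p(r_p+r_c).
\]
The assumption $q\le n$ of~\cite{zm} will not be needed. We measure content in
units of $N_p$ and individual rewards in units of $N_pr_p$. The \emph{supply}
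$s_j$ of member $j$ is the sum of $\alpha_i$ over the members $i$ whom she
follows. Consumptions and rewards are
\begin{equation}\label{eq-model}
  c_j=\min\{s_j,\;q(1-\alpha_j)\},\qquad
  R_i=\rho c_i+\alpha_i\sum_{j\text{ follows }i}\frac{c_j}{s_j},
\end{equation}
where terms with $s_j=0$ are omitted. In the original units, the social
welfare is
\[
  G=wT,\qquad\text{where } T=\sum_{j=1}^n c_j .
\]

\subsection{The Celebrity-Follower Community Structure}

There are $k$ celebrities and $m=n-k$ non-celebrities. In the notation
of~\cite{zm}, $k=\eta n$. Every member follows exactly the celebrities, so
each celebrity follows herself. All members have the same supply $s\in[0,k]$,
the sum of the celebrities' strategies. A non-celebrity $j$ earns $\rho c_j$,
and a celebrity $i$ earns
\begin{equation}\label{eq-reward}
  R_i=\rho c_i+\alpha_i\,\frac{T}{s}.
\end{equation}
We assume $1\le k\le n$. (If $k=0$ or $N_c=0$, all rewards are zero, so every
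profile is both optimal and stable.)

\subsection{The Uniform Community Structure}

Here each member follows $k$ members and is followed by $k$ members. Both
structures therefore have $kn$ links.

\subsection{Summary of the Model}

A profile $\alpha\in[0,1]^n$ is \emph{optimal} if it maximizes $G$, or
equivalently $T$. It is a \emph{Nash equilibrium} if no member can strictly
increase her reward by changing only her own strategy.

\section{Analysis}

We treat the celebrity-follower structure first, and then compare it with the
uniform structure.

\subsection{Analysis of the Celebrity-Follower Structure}\label{sec-celeb}

Let $\alpha[a]$ denote the profile in which every celebrity plays $a$ and
every non-celebrity plays $0$.

\begin{theorem}\label{thm-main}
In a celebrity-follower community with $k\ge1$ celebrities and $m=n-k$
non-celebrities, the following statements hold.

Case A: if $k\le q\le m$, then $\alpha[1]$ is optimal and $G_{\max}=wkm$. This
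profile is a Nash equilibrium if and only if
\begin{equation}\label{eq-A}
  \rho q\le m-\frac qk .
\end{equation}

Case B: if $m\le q$, then $\alpha[q/(k+q)]$ is optimal and
$G_{\max}=wnkq/(k+q)$. This profile is a Nash equilibrium if and only if
\begin{equation}\label{eq-B}
  \rho q\ge n-1-\frac qk .
\end{equation}

Case C: if $q<k$ and $q\le m$, then $\alpha[q/k]$ is optimal and
$G_{\max}=wq(n-q)$. This profile is a Nash equilibrium if and only if
\begin{equation}\label{eq-C}
  n-q-\frac nk\le\rho q\le n-q-1 .
\end{equation}
\end{theorem}

Appendix~\ref{app-main} contains the proof. The three cases cover all
parameters. For comparison, the table below restates Theorem~1 of~\cite{zm} in
our notation. The last column shows which of our cases supplies its profile
and welfare formula.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{clcccl}
\hline
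Case & Range (with $q\le n$) & $a$ & $G_{\max}/w$ & Stable? & Our case\\
\hline
1 & $k<q<m$, \ $\rho q<m$ & $1$ & $km$ & ``always'' & A\\
2 & $\max\{k,m\}\le q$, \ $q>n/2$ & $\frac{q}{k+q}$ & $\frac{nkq}{k+q}$
  & ``never'' & B\\
3 & $q\le\min\{k,m\}$ & $\frac qk$ & $q(n-q)$ & ``never'' & C (A if $q=k$)\\
4 & $m<q<k$ & $\frac{q}{k+q}$ & $\frac{nkq}{k+q}$ & ``never'' & B\\
\hline
\end{tabular}
\end{center}

All four entries in the fifth column fail, even with $r_p=r_c$. The first two
counterexamples can be checked directly from~\eqref{eq-model}.

\begin{itemize}
\item Case 1, $(n,k,q)=(4,1,2)$. If the celebrity plays $x$, she earns
$3x+2\min\{x,2(1-x)\}$. This is $3$ at the prescribed $x=1$ and $10/3$ at
$x=2/3$, so the profile is not an equilibrium.
\item Case 2, $(n,k,q)=(2,1,\frac32)$. The celebrity earns
$x+2\min\{x,\frac32(1-x)\}$, which is largest at the prescribed $x=3/5$. The
other member already consumes everything, so the profile is an equilibrium.
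\item Case 3, $(n,k,q)=(5,2,\frac32)$. Condition~\eqref{eq-C} reads
$1\le\frac32\le\frac52$, so the profile is an equilibrium.
\item Case 4, $(n,k,q)=(3,2,\frac32)$. Condition~\eqref{eq-B} reads
$\frac32\ge\frac54$, so the profile is an equilibrium.
\end{itemize}

In large communities, however, stability and efficiency together do force a
small core. This holds even if we allow optimal profiles other than those
listed.

\begin{corollary}\label{cor-few}
Consider a celebrity-follower community with $n\ge2$ and $n>2(1+\rho)q$. If
$1\le k\le\max\{1,q\}$, the optimal profile of Theorem~\ref{thm-main} is a
Nash equilibrium. If $k>\max\{1,q\}$, no optimal profile is a Nash
equilibrium.
\end{corollary}

Appendix~\ref{app-few} contains the proof. For such $n$, Case~2 is empty, and
the printed equilibrium assertions are correct except in Case~3 with $k=q$ or
$k=1$. The inequality $n>2(1+\rho)q$ must be strict: for $n=4$, $k=2$ and
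$q=\rho=1$, condition~\eqref{eq-C} holds.

\subsection{Analysis of the Uniform Structure}

\begin{theorem}\label{thm-uniform}
In a uniform community of degree $k\ge1$, the profile in which every member
plays $q/(k+q)$ is optimal, and $G_{\max}=wnkq/(k+q)$. If some member does not
follow herself, this profile is a Nash equilibrium if and only if
$\rho q\ge k-1$. If every member follows herself, it is a Nash equilibrium if
and only if $\rho q\ge k-1-q/k$.
\end{theorem}

Appendix~\ref{app-uniform} contains the proof. The first condition is the one
in Theorem~2 of~\cite{zm}, so that theorem needs amending only when all
self-loops are present.

\begin{theorem}\label{thm-compare}
For the same $n$, $k$, rates and rewards, the maximum social welfare of the
celebrity-follower structure is at least that of the uniform structure. The
inequality is strict if and only if $m>q$.
\end{theorem}

Appendix~\ref{app-compare} contains the proof. In the range of Case~1, this is
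the welfare comparison made in Theorem~3 of~\cite{zm}.

\section{Discussions}

The proof is short because it never has to describe all optimal profiles. The
argument in~\cite{zm} begins by claiming that all celebrities act alike at any
optimum, and refers for this to an averaging argument with several subcases.
We only need a bound that holds for every profile and is attained by a
symmetric one. In fact, optima need not be symmetric. In Case~C, every profile
with $s=q$ in which the non-celebrities play $0$ is optimal.

The same bound explains the corrections. In Cases~B and~C, a celebrity's
reward has a corner at the optimal strategy, so both producing more and
producing less can hurt her. The deviation calculations in~\cite{zm} use the
same marginal rate in both directions, and therefore miss this possibility. In
Case~1, the calculation in~\cite{zm} omits the production reward that a
deviating celebrity receives from consuming her own items. This accounts for
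the term $q/k$ in~\eqref{eq-A}.

Two other readings of the model suggest themselves, and neither rescues the
printed theorem. First, suppose that consuming one's own items earned no
production reward. Case~1 would then be stable by the estimate in~\cite{zm},
since a celebrity playing $x$ would earn at most $mx+\rho q(1-x)\le m$. But
our counterexample to Case~2 would remain, as $x+\min\{x,\frac32(1-x)\}$ also
peaks at $3/5$. Second, suppose that equilibria were required to be strict.
Case~1 would then fail throughout its range, because $s=k<q$ leaves each
non-celebrity with spare time that she can waste without loss.

\section{Conclusions}

One concave bound on total consumption gives all the welfare assertions in the
main theorem of Zhang and Marbach, together with the exact conditions under
which their optimal profiles are stable. These conditions differ from the
printed ones. When $n\ge2$ and $n>2(1+r_c/r_p)N_c/N_p$, the intended
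conclusion holds: a community with a nonempty core of celebrities can be both
stable and efficient exactly when the core has at most $\max\{1,N_c/N_p\}$
members.

\begin{thebibliography}{10}

\bibitem{cornes}
Cornes, R., Sandler, T.: On commons and tragedies. American Economic Review
73(4), 787--792 (1983)

\bibitem{dasgupta}
Dasgupta, P., Heal, G.: Economic Theory and Exhaustible Resources. Cambridge
University Press (1979)

\bibitem{filippas}
Filippas, A., Horton, J.J.: The production and consumption of social media.
arXiv:2104.00834 (2021)

\bibitem{galeotti}
Galeotti, A., Goyal, S.: The law of the few. American Economic Review 100(4),
1468--1492 (2010)

\bibitem{gladwell}
Gladwell, M.: The Tipping Point. Little, Brown (2000)

\bibitem{marbach}
Marbach, P.: Modeling and analysis of information communities.
arXiv:1511.08904 (2015)

\bibitem{rui}
Rui, H., Whinston, A.B.: Incentive and equilibrium of user content generation:
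a theoretical and empirical study of Twitter. Workshop on Information Systems
and Economics (2009)

\bibitem{tullock}
Tullock, G.: Efficient rent seeking. In: Toward a Theory of the Rent-Seeking
Society, pp.~97--112. Texas A\&M University Press (1980)

\bibitem{zm}
Zhang, L.Y., Marbach, P.: Stable and efficient structures for the content
production and consumption in information communities. arXiv:1801.04642 (2018)

\bibitem{zps}
Zhang, Y., Park, J., van der Schaar, M.: Production and network formation
games with content heterogeneity. arXiv:1109.4201 (2011)

\end{thebibliography}

\newpage
\noindent\textbf{\Large Appendices}

\appendix

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}

\subsection*{Maximum Social Welfare}

Each non-celebrity consumes at most $\min\{s,q\}$. The celebrities together
consume at most $ks$, and at most their total capacity $q(k-s)$. Hence every
profile satisfies
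\begin{equation}\label{eq-bound}
  T\le F(s):=m\min\{s,q\}+\min\{ks,\;q(k-s)\}.
\end{equation}
Equality holds under the following condition.
\begin{itemize}
\item[(E)] The non-celebrities play $0$, and the celebrities' capacities
$q(1-\alpha_i)$ are either all at least $s$ or all at most $s$.
\end{itemize}
The profile $\alpha[s/k]$ satisfies (E), so it suffices to maximize $F$ on
$[0,k]$. Put $s_0=kq/(k+q)$, which is less than both $k$ and $q$. Then
\begin{equation}\label{eq-pieces}
  F(s)=
  \begin{cases}
    ns & \text{if } 0\le s\le s_0,\\
    (m-q)s+kq & \text{if } s_0\le s\le q,\\
    -qs+nq & \text{if } s\ge q.
  \end{cases}
\end{equation}
The slopes are $n>m-q\ge-q$, so $F$ is the minimum of these three affine
functions. On $[0,k]$ it is maximized at $s_0$ if $m\le q$, and at
$\min\{k,q\}$ if $m\ge q$. The maxima in Cases~A, B and~C are therefore
$F(k)=km$, $F(s_0)=ns_0$ and $F(q)=q(n-q)$, attained by the stated profiles.

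\subsection*{Nash Equilibrium}

Let $\alpha[a]$ be one of these profiles. A non-celebrity cannot change $s$
and earns only from consumption, so $0$ is a best response for her.

Suppose that one celebrity plays $x$, so that $s=x+(k-1)a$, and let $R(x)$ be
her reward. Her production reward lies between $0$ and $nx$, so $R$ is
continuous at $0$ and it suffices to consider $x\in(0,1]$.
By~\eqref{eq-reward} and~\eqref{eq-bound},
\[
  R(x)\le U(x):=\rho\min\{s,\;q(1-x)\}+x\,\frac{F(s)}{s}.
\]

\emph{Equality holds for $x$ near $a$.} If $ka>s_0$, then $ka>q(1-a)$, so (E)
holds near $a$ by continuity. If $ka=s_0$, then $ka=q(1-a)$. In that case
$s\ge q(1-a)\ge q(1-x)$ for $x\ge a$, and both inequalities reverse for
$x\le a$, so (E) holds again.

\emph{The function $U$ is concave.} Its first term is a minimum of affine
functions of $x$. By~\eqref{eq-pieces}, its second term is a minimum of three
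functions $\lambda x+\mu x/s$ with $\mu\ge0$, and $x/s=1-(k-1)a/s$ is concave
in $x$.

If $a$ maximizes $R$, it is thus a local maximum of $U$. Conversely, a local
maximum of $U$ at $a$ is global, and then $R(x)\le U(x)\le U(a)=R(a)$. So
$\alpha[a]$ is an equilibrium exactly when the one-sided derivatives satisfy
$U'_-(a)\ge0$ and, if $a<1$, $U'_+(a)\le0$.

At $x=a$ we have $x/s=1/k$, so the one-sided derivatives of $xF(s)/s$ are
\[
  \Bigl(1-\frac1k\Bigr)\frac{F(s)}{s}+\frac1k\,F'_\pm(s),\qquad s=ka.
\]
The first term of $U$ has slope $-\rho q$ at $a$, except on the left in
Case~B, where its slope is $\rho$. Reading $F(s)/s$ and $F'_\pm(s)$
from~\eqref{eq-pieces} gives the following values.

\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccccccc}
\hline
Case & $s$ & $F(s)/s$ & $F'_-(s)$ & $F'_+(s)$ & $U'_-(a)$ & $U'_+(a)$\\
\hline
A & $k$ & $m$ & $m-q$ & --- & $m-\frac qk-\rho q$ & ---\\
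B & $s_0$ & $n$ & $n$ & $m-q$ & $n+\rho$ & $n-1-\frac qk-\rho q$\\
C & $q$ & $n-q$ & $m-q$ & $-q$ & $n-q-1-\rho q$ & $n-q-\frac nk-\rho q$\\
\hline
\end{tabular}
\end{center}

Since $a=1$ in Case~A and $a<1$ in Cases~B and~C, the sign conditions are
exactly \eqref{eq-A}, \eqref{eq-B} and~\eqref{eq-C}. \qed

\section{Proof of Corollary~\ref{cor-few}}\label{app-few}

The hypotheses give $n-1\ge n/2>(1+\rho)q$, so $\rho q<n-q-1$.

If $1\le k\le q$, then $m>q$ and Case~A applies. From $(k-1)(k-q)\le0$ we get
$k+q/k\le1+q$. Thus $m-q/k\ge n-q-1>\rho q$, and~\eqref{eq-A} holds. If
$k=1>q$, then Case~C applies, and~\eqref{eq-C} reads
$-q\le\rho q\le n-q-1$, which also holds.

Now let $k>\max\{1,q\}$ and take any optimal profile. Comparing it with
$\alpha[q/k]$ gives
\[
  0<q(n-q)\le T\le F(s)\le q(n-s).
\]
Hence $0<s\le q$ and $T/s\ge n-q$. Some celebrity $i$ plays $x\le s/k<1$. If
she raises $x$ by a small $\delta>0$, her own consumption falls by at most
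$q\delta$ and nobody else's falls. Her new reward is therefore at least
\[
  \rho(c_i-q\delta)+\frac{x+\delta}{s+\delta}\,(T-q\delta).
\]
At $\delta=0$ this expression equals her old reward, and its derivative is
\[
  \Bigl(1-\frac xs\Bigr)\frac Ts-\frac xs\,q-\rho q
  \;\ge\;\Bigl(1-\frac1k\Bigr)(n-q)-\frac qk-\rho q
  \;=\;n-\frac nk-(1+\rho)q .
\]
This is positive because $k\ge2$, so she has a profitable deviation. \qed

\section{Proof of Theorem~\ref{thm-uniform}}\label{app-uniform}

\subsection*{Maximum Social Welfare}

Let $\sigma=\sum_i\alpha_i$. Summing supplies gives $T\le k\sigma$, and
summing capacities gives $T\le q(n-\sigma)$. Adding $q$ times the first
inequality to $k$ times the second yields $T\le nkq/(k+q)=ns_0$. If everyone
plays $a=q/(k+q)$, then every supply and every capacity equals $s_0$, so the
bound is attained.

\subsection*{Nash Equilibrium}

A member who plays $x<a$ earns at most $\rho s_0+kx$, which is less than her
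current reward $\rho s_0+ka$.

Suppose that she plays $x\ge a$. She then consumes $q(1-x)=s_0-q(x-a)$, every
other member still consumes $s_0$, and each of her followers has supply
$s=s_0+x-a$. Let $\ell=1$ if she follows herself and $\ell=0$ otherwise. Her
reward is
\[
  \rho q(1-x)+\frac xs\bigl(ks_0-\ell q(s-s_0)\bigr)
  =\rho q(1-x)-\ell qx+(k+\ell q)s_0\,\frac xs .
\]
This is concave in $x$, with right derivative $k-1-\ell q/k-\rho q$ at $a$.
She therefore has no profitable deviation exactly when
$\rho q\ge k-1-\ell q/k$. Requiring this of every member gives the two stated
conditions. \qed

\section{Proof of Theorem~\ref{thm-compare}}\label{app-compare}

The maximum welfare of the uniform structure is $wns_0=wF(s_0)$, and that of
the celebrity-follower structure is $w\max_{[0,k]}F$. Since $s_0\in[0,k]$, the
second is at least the first. By~\eqref{eq-pieces}, it is strictly larger
exactly when the middle slope $m-q$ is positive. \qed

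\end{document}
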